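\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vs}{\bm{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Summary Statistics of the Nested Matrix-Tensor Model\\
by Counting Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the formulas of Seddik, Achab,
Goulart and Debbah for the limiting singular value and alignments in the
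nested matrix-tensor model. The proof uses no resolvent, no Gaussian
integration by parts and no spectral limit theorem. A first moment bound
shows that the alignments of a critical point must minimize an explicit
function of three variables, and the formulas follow by differentiating that
function. The argument also gives their exact range of validity: they hold if
and only if the alignments satisfy one polynomial inequality. This inequality
is automatic above an explicit signal strength. It does not follow from the
original assumptions, as we show by a counterexample. The original theorem is
therefore false as printed, and we prove it in every case in which it is true.
\end{abstract}

\section{Introduction}

Spiked tensors have served as a test case for low-rank estimation since the
work of \citet{RM14}. A basic question is how well the singular vectors of the
observed tensor align with the hidden ones. \citet{SAGD23} asked it for a
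model arising in multi-view clustering, in which the spike is itself a noisy
matrix:
\begin{equation}\label{eq:model}
T=\beta_T\,M\otimes z+\frac{W}{\sqrt{n_1+n_2+n_3}}\in\R^{n_1\times n_2\times n_3},
\qquad M=\beta_M\,xy^\top+\frac{Z}{\sqrt{n_1+n_2}}.
\end{equation}
Their main result (their Theorem~2) concerns a sequence of critical points of
the rank-one approximation problem. It expresses the limiting singular value
and alignments through a Stieltjes transform. Its proof differentiates the
singular vectors with respect to every noise entry, derives the limiting
spectrum of a matrix of contractions block by block, and then applies Stein's
lemma to the singular value and to the alignments. The terms to be neglected
are identified by reference to \citet{SGC21}.

In this work, we count critical points instead. Such a count involves the
expected determinant of a random matrix, which is usually the hard part. We
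need only an upper bound on it, and this comes from the fact that an
invertible linear system has one solution. The whole proof then consists of
evaluating two Gaussian densities and taking one derivative.

\medskip\noindent\textbf{Key contributions:}
\begin{enumerate}
\item We prove the formulas of \citet{SAGD23} for every sequence of critical
points whose limiting alignments satisfy inequality \eqref{eq:cond} below, and
we show that the formulas imply this inequality (Theorem~\ref{thm:main}). All
dimension ratios and signal-to-noise ratios are allowed.
\item We show that the inequality cannot be left out. Some sequences of local
maxima satisfy both original assumptions and violate the formulas
(Proposition~\ref{prop:counter}).
\item We check the inequality for the best rank-one approximation when
$\beta_T\beta_M\ge3+\sqrt2\beta_T$ (Proposition~\ref{prop:large}).
\end{enumerate}

\noindent\textbf{Related work on critical points of random tensors:}
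The method of \citet{SAGD23} comes from \citet{GCC22} and \citet{SGC21}, and
\citet{LSG24} compare its predictions with tensor unfolding. For the symmetric
spiked tensor, \citet{JLM20} find the alignment of the maximizer by spin glass
methods. Counting critical points by the Kac--Rice formula is standard since
\citet{F04} and \citet{ABC13}. It was applied to symmetric spiked tensors by
\citet{BMMN19}, \citet{RBBC19} and \citet{ABL21}. The first two of these works
point to exponentially many weakly aligned local maxima, which is the
phenomenon behind our counterexample.

The closest work is that of \citet{HS23} on topological trivialization of
multi-species spin glasses, which follows \citet{F15} and \citet{BCNS22}.
Inequality \eqref{eq:cond} is their \emph{strict super-solvability}, applied to
$T$ on a set of fixed alignments, and our Gaussian density computation is of
the same kind as theirs. They use the determinant asymptotics of \citet{BBM21}
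and then solve a variational problem through a detailed study of the vector
Dyson equation. Proposition~\ref{prop:det} replaces both steps here. Reading a
determinant off a problem whose number of solutions is known is in the spirit
of the identity of \citet{F04} for the Gaussian orthogonal ensemble.

\section{Notation and Background}

We write $\one=(1,1,1)^\top$, and $A\succ B$ when $A-B$ is positive definite.
Inequalities between vectors are entrywise. A scalar added to a matrix stands
for a multiple of the identity.

\subsection{Tensors and Critical Points}

\textbf{Contractions:} We identify a tensor with the trilinear form
$T(u,v,w)=\sum_{ijk}T_{ijk}u_iv_jw_k$, and a dot marks a free argument. Let
$\Sigma$ be the set of triples $\sigma=(u,v,w)$ of unit vectors. The spectral
norm is $\|T\|=\max_\Sigma T$. The symbols $\nabla T$ and $\nabla^2T$ denote
the Riemannian gradient and Hessian on $\Sigma$.

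\medskip\noindent\textbf{Areas:} By Stirling's formula, a sphere of squared
radius $t>0$ in dimension $n+O(1)$ has area
\begin{equation}\label{eq:area}
(2\pi e\,t/n)^{n/2}\,e^{o(n)}.
\end{equation}
For a unit vector $x$ and $t\le1$, the same expression bounds the area of the
set of unit vectors $u\in\R^n$ with $1-\ip ux^2\le t$.

\medskip\noindent\textbf{Kac--Rice formula} \citep[Chapter~6]{AW09}\textbf{:}
Let $T$ be a smooth Gaussian field on $\Sigma$ such that
$(T(\sigma),\nabla T(\sigma))$ has a density $\varphi_\sigma$ for every
$\sigma$. Then $T$ almost surely has finitely many critical points. For open
$B\subset\R\times\Sigma$, the expected number of those with
$(T(\sigma),\sigma)\in B$ is
\begin{equation}\label{eq:KR}
\int_B\varphi_\sigma(\lambda,0)\;
\E\big[\,|\det\nabla^2T(\sigma)|\;\big|\;T(\sigma)=\lambda,\ \nabla T(\sigma)=0\,\big]
\,d\lambda\,d\sigma .
\end{equation}

\subsection{Nonnegative Matrices and the Dyson Equation}

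Let $S$ be a symmetric $3\times3$ matrix with nonnegative entries, and let $D$
be a positive diagonal matrix. Then
\begin{equation}\label{eq:PF}
D\succ S\quad\Longleftrightarrow\quad (D-S)t=\one\ \text{ for some } t>0,
\end{equation}
and in that case $D+S\succ0$. Indeed, if $D\succ S$, then
$|\psi^\top S\psi|\le|\psi|^\top S|\psi|<\psi^\top D\psi$ for $\psi\ne0$. So
$D+S\succ0$, the spectral radius of $D^{-1}S$ is below one, and the Neumann
series gives $t>0$. Conversely, $D^{-1}St<t$ with $t>0$ forces that spectral
radius to be below one.

Now let $c>0$ be a probability vector and $S\neq0$. For $\Im\xi>0$, the system
\begin{equation}\label{eq:dyson}
-\frac{c_i}{g_i(\xi)}=\xi+\sum_jS_{ij}\,g_j(\xi),\qquad i=1,2,3,
\end{equation}
has exactly one solution with all $\Im g_i>0$. Moreover,
$g_i(\xi)=\int(\tau-\xi)^{-1}\nu_i(d\tau)$ for a positive measure $\nu_i$ of
mass $c_i$, supported in $\{\tau:\tau^2\le4\max_j(Sc)_j\}$
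\citep[Theorem~2.1]{AEK19}. This is what defines the functions that appear in
the theorem.

\section{Main Results}

\subsection{The Nested Matrix-Tensor Model}

In \eqref{eq:model}, the vectors $x,y,z$ are deterministic with unit norm,
$\beta_T,\beta_M\ge0$, and all entries of $W$ and $Z$ are independent standard
Gaussians. We put $N=n_1+n_2+n_3$ and let $n_i/N\to c_i>0$. A point
$(u,v,w)\in\Sigma$ is critical with singular value $\lambda\ge0$ when
\begin{equation}\label{eq:crit}
T(\cdot,v,w)=\lambda u,\qquad T(u,\cdot,w)=\lambda v,\qquad T(u,v,\cdot)=\lambda w .
\end{equation}
The best rank-one approximation is the case $\lambda=\|T\|$. The first
assumption of \citet{SAGD23} allows any choice of critical points.

\begin{assumption}\label{ass:conv}
Along a sequence of solutions of \eqref{eq:crit}, the vector
$(\lambda,|\ip ux|,|\ip vy|,|\ip wz|)$ converges almost surely to a
deterministic limit $(\bar\lambda,\alpha_1,\alpha_2,\alpha_3)$.
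\end{assumption}

\begin{remark}[General variances]
If the entries of $W$ and $Z$ have variances $\sigma_T^2,\sigma_M^2>0$, then
$T/\sigma_T$ follows \eqref{eq:model} with parameters
$(\beta_T\sigma_M/\sigma_T,\ \beta_M/\sigma_M)$. Unit variances are therefore
no restriction.
\end{remark}

\subsection{Associated Random Matrix}

For $s\ge1$, set
\[
S(s)=\begin{pmatrix}0&s&1\\ s&0&1\\ 1&1&0\end{pmatrix}.
\]
Let $\mathcal V$ be the space of symmetric matrices with three zero diagonal
blocks of sizes $n_i-1$, equipped with the Frobenius norm. Let
$H_s\in\mathcal V$ have independent centered Gaussian entries, up to symmetry,
with variance $S(s)_{ij}/N$ in block $(i,j)$. The next bound is all that we use
about this matrix.

\begin{proposition}[Determinant bound]\label{prop:det}
For every $D=\diag(d_1,d_2,d_3)\succ S(s)$, we have
$\E|\det(H_s-\lambda)|\le e^{NJ_{\lambda,s}(D)+o(N)}$, where
\[
2J_{\lambda,s}(D)=\sum_ic_i\log(c_id_i)-1+\lambda^2\,\one^\top(D+S(s))^{-1}\one .
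\]
The error is uniform over compact sets of $(\lambda,s)$ on which $D\succ S(s)$.
\end{proposition}

\subsection{Asymptotic Summary Statistics}

Under Assumption~\ref{ass:conv}, put $\bar\gamma=\beta_T^2\alpha_3^2/(c_1+c_2)$.
Let $g_1,g_2,g_3$ solve \eqref{eq:dyson} with $S=S(1+\bar\gamma)$, and write
$g=\sum_ig_i$ and $\nu=\sum_i\nu_i$. These are the objects of
\citet[Theorem~1]{SAGD23}, although we never use that $\nu$ is a limiting
spectrum. As in that paper, define
\begin{gather*}
q_3=\sqrt{1-\frac{g_3^2}{c_3}},\qquad
\gamma=\frac{\beta_T^2q_3^2}{c_1+c_2},\qquad
q_i=\sqrt{1-\frac{(1+\gamma)g_i^2}{c_i}}\quad(i=1,2),\\
f(\xi)=\xi+[1+\gamma(\xi)]\,g(\xi)-\gamma(\xi)g_3(\xi)
-\beta_T\beta_M\,q_1(\xi)q_2(\xi)q_3(\xi).
\end{gather*}

\begin{assumption}\label{ass:out}
We have $\bar\lambda\notin\supp(\nu)$ and $\alpha_1,\alpha_2,\alpha_3>0$.
\end{assumption}

Theorem~2 of \citet{SAGD23} asserts that Assumptions~\ref{ass:conv}
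and~\ref{ass:out} imply $f(\bar\lambda)=0$ and $\alpha_i=q_i(\bar\lambda)$. Our
main result says exactly when this conclusion holds.

\begin{theorem}[Asymptotic summary statistics]\label{thm:main}
Let Assumption~\ref{ass:conv} hold with all $\alpha_i>0$, and put
$r_i=1-\alpha_i^2$. If
\begin{equation}\label{eq:cond}
r_3\,(r_1+r_2+2r_1r_2)<(1+\bar\gamma)(1-r_1r_2),\tag{$\star$}
\end{equation}
then
\[
\bar\lambda\notin\supp(\nu),\qquad f(\bar\lambda)=0,\qquad
\alpha_i=q_i(\bar\lambda)\quad(i=1,2,3).
\]
Conversely, if $\bar\lambda\notin\supp(\nu)$ and $\alpha_i=q_i(\bar\lambda)$ for
all $i$, then \eqref{eq:cond} holds.
\end{theorem}

Thus \eqref{eq:cond} takes the place of the condition
$\bar\lambda\notin\supp(\nu)$, which becomes a conclusion. It holds, for
example, whenever all $\alpha_i^2>1/2$. By the converse, no true instance of
the original statement is lost. False instances do exist.

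\begin{proposition}[Counterexample to the uncorrected statement]\label{prop:counter}
Let $n_1=n_2=n_3$ and $\beta_M\ge0$. For every small enough $\beta_T\ge0$, some
sequence of local maxima of $T$ satisfies Assumptions~\ref{ass:conv}
and~\ref{ass:out} but has $\alpha_i\ne q_i(\bar\lambda)$ for some $i$.
\end{proposition}

\begin{remark}[On the original argument]
The use of Stein's lemma in \citet{SAGD23} treats the chosen critical point as
a continuously differentiable function of the noise. The two assumptions allow
the choice to jump between critical points as the noise varies, and the
computation does not account for such jumps.
\end{remark}

\section{Application to the Best Rank-One Approximation}

The correction plays no role when the singular value is large.

\begin{proposition}[Large singular values]\label{prop:large}
Let Assumption~\ref{ass:conv} hold with $\bar\lambda\ge3+\sqrt2\beta_T$. Then
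all $\alpha_i>0$ and \eqref{eq:cond} holds. For the best rank-one
approximation, this bound on $\bar\lambda$ holds whenever
$\beta_T\beta_M\ge3+\sqrt2\beta_T$.
\end{proposition}

In this range the formulas hold under Assumption~\ref{ass:conv} alone, for all
dimension ratios. The range includes the values $(\beta_T,\beta_M)=(2,3)$ used
in Figure~1 of \citet{SAGD23}. In their clustering model, $y$ is the normalized
vector of labels, so $q_2(\bar\lambda)$ is the limiting correlation between the
labels and the estimate $v$.

\section{Conclusion \& Perspectives}

We obtained the summary statistics of the nested matrix-tensor model from a
first moment bound, together with the exact condition under which the formulas
hold. Two questions are not settled here. We keep Assumption~\ref{ass:conv} as
a hypothesis, as the original theorem does. Also, our counterexample concerns
local maxima, and we do not know whether the global maximum can satisfy both
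assumptions and violate \eqref{eq:cond}. By Proposition~\ref{prop:large}, this
could only happen when $\beta_T\beta_M<3+\sqrt2\beta_T$.

\appendix

\section{Technical Proofs}

Sections~\ref{sec:det} and~\ref{sec:main} contain the whole proof of
Theorem~\ref{thm:main} and do not depend on the later sections. We use the
following lemma twice to discard a perturbation of low rank.

\begin{lemma}[Low-rank shifts]\label{lem:shift}
Let $K\in\mathcal V$ be Gaussian, with any mean and with covariance at least
$\eta^2$ times the identity. Let $L\in\mathcal V$ be independent of $K$ and of
rank at most $6$. Then, for an absolute constant $C$,
\[
\E|\det(K+L-\lambda)|\le C\;\E(1+\|L\|_F/\eta)^6\;\E|\det(K-\lambda)| .
\]
\end{lemma}

\begin{proof}
Condition on $L\ne0$ and put $U=\eta L/\|L\|_F$. In law, $K=K'+\omega U$ with
$\omega$ a standard Gaussian independent of $K'$. Given $K'$, the polynomial
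$F(\tau)=\det(K'+\tau U-\lambda)$ has degree at most $6$. All norms on such
polynomials are equivalent, so its coefficients are bounded by a constant times
$\E_\omega|F(\omega)|$. Hence
$\E_\omega|F(\omega+\tau)|\le C(1+\tau)^6\,\E_\omega|F(\omega)|$ for $\tau\ge0$.
Take $\tau=\|L\|_F/\eta$ and average.
\end{proof}

\paragraph{Additional notations.}
Put $a=\beta_T\beta_M$ and $b^2=\beta_T^2N/(n_1+n_2)$. For
$\sigma=(u,v,w)\in\Sigma$, let $m=(\ip ux,\ip vy,\ip wz)$ and
$s_\sigma=1+b^2m_3^2$. The tensor $T$ has mean $a\,x\otimes y\otimes z$, and for
arbitrary vectors
\begin{equation}\label{eq:cov}
N\Cov\big(T(u,v,w),T(u',v',w')\big)
=\ip u{u'}\ip v{v'}\big(\ip w{w'}+b^2\ip wz\ip{w'}z\big).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:det}}\label{sec:det}

Write $H=H_s$ and $S=S(s)$. Let $h\sim\mathcal N(0,I/N)$ be independent of $H$,
with density $\phi$, and consider the linear system $H\theta+h=\lambda\theta$.
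The integral $\int|\det(H-\lambda)|\,\phi(\lambda\theta-H\theta)\,d\theta$
equals $1$ if $H-\lambda$ is invertible and $0$ otherwise. Taking expectations,
\begin{equation}\label{eq:one}
\int\pi_\theta\;\E|\det(K_\theta-\lambda)|\,d\theta\le1,
\end{equation}
where $\pi_\theta$ is the density of $Y=H\theta+h$ at $\lambda\theta$, and
$K_\theta$ has the law of $H$ given $Y=\lambda\theta$.

By \eqref{eq:PF}, there is $t>0$ with $\one+St=Dt$. We keep only the shell
$\Theta$ on which the three blocks of $\theta$ satisfy
$|\,\|\theta_i\|^2-t_i|\le1/N$.

\paragraph{The density.}
For $i\ne j$, we have
\[
N\,\E[Y_iY_i^\top]=\Big(1+\sum_kS_{ik}\|\theta_k\|^2\Big)I=\big(d_it_i+O(1/N)\big)I,
\qquad N\,\E[Y_iY_j^\top]=S_{ij}\,\theta_i\theta_j^\top .
\]
So the three radial components $\ip{Y_i}{\theta_i}/\|\theta_i\|^2$ have
covariance $(D+S+O(1/N))/N$. The components orthogonal to the $\theta_i$ are
independent of these and of each other. At $Y=\lambda\theta$, the radial
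components equal $\lambda$ and the others vanish. Thus
\[
\pi_\theta=\prod_i\Big(\frac{N}{2\pi d_it_i}\Big)^{n_i/2}
\exp\Big(-\frac N2\lambda^2\,\one^\top(D+S)^{-1}\one+o(N)\Big),
\]
and \eqref{eq:area} gives
$\int_\Theta\pi_\theta\,d\theta=e^{-NJ_{\lambda,s}(D)+o(N)}$.

\paragraph{Removing the conditioning.}
Let $\psi=\Cov(Y)^{-1}(Y-\lambda\theta)$. By Gaussian regression,
$H=K_\theta+L$, where $L$ is independent of $K_\theta$ and has blocks
$L_{ij}=S_{ij}(\psi_i\theta_j^\top+\theta_i\psi_j^\top)/N$. Its rank is at most
$6$, and $\E\|L\|_F^6\le N^{O(1)}$ because $\Cov(Y)\succeq I/N$. The density of
$K_\theta$ on $\mathcal V$ is proportional to
\[
\exp\Big(-\frac N2\sum_{i<j}\frac{\|K_{ij}\|_F^2}{S_{ij}}
-\frac N2\|K\theta-\lambda\theta\|^2\Big),
\]
so its covariance is at least $1/(N+N\|\theta\|^2)$. Lemma~\ref{lem:shift}
gives $\E|\det(H-\lambda)|\le N^{O(1)}\,\E|\det(K_\theta-\lambda)|$ on $\Theta$.
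Inserting this in \eqref{eq:one} proves the bound. All estimates are uniform on
the stated compact sets, since $t$ depends continuously on $s$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $\mathcal C_\delta$ be the number of critical points at which
$(\lambda,|m_1|,|m_2|,|m_3|)$ is at distance less than $\delta$ from
$(\bar\lambda,\alpha_1,\alpha_2,\alpha_3)$. By Assumption~\ref{ass:conv},
\begin{equation}\label{eq:exists}
\liminf_N\E\,\mathcal C_\delta\ge1\qquad\text{for every }\delta>0 .
\end{equation}
We bound the same expectation from above by \eqref{eq:KR}. That formula
applies, because $W$ alone contributes $I/N$ to the covariance of
$(T(\sigma),\nabla T(\sigma))$.

\paragraph{The Hessian.}
We have $\nabla^2T(\sigma)=H+L-T(\sigma)$, where $H,L\in\mathcal V$ have the
following blocks, restricted to $u^\perp$, $v^\perp$ and $w^\perp$:
\begin{align*}
H_{12}&=\frac{bm_3Z+W(\cdot,\cdot,w)}{\sqrt N},&
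H_{13}&=\frac{W(\cdot,v,\cdot)}{\sqrt N},&
H_{23}&=\frac{W(u,\cdot,\cdot)}{\sqrt N},\\
L_{12}&=am_3\,xy^\top,& L_{13}&=\beta_T(Mv)z^\top,& L_{23}&=\beta_T(M^\top u)z^\top .
\end{align*}
Use orthonormal bases that begin with $u$, $v$ and $w$. Then $H$ involves only
entries of $Z$ and $W$ with exactly two tangent indices, while $L$,
$T(\sigma)$ and $\nabla T(\sigma)$ involve only entries with at most one. So
$H$ is independent of the latter and has the law of $H_{s_\sigma}$.

The matrix $L$ has rank at most $6$, and $\|L\|_F=O(1+\|Z\|_F)$. The
conditioning in \eqref{eq:KR} reduces the covariance of $Z$ and moves its mean
by $O(\sqrt N)$, so the conditional sixth moment of $\|L\|_F$ is at most
$N^{O(1)}$. By Lemma~\ref{lem:shift} and Proposition~\ref{prop:det},
\begin{equation}\label{eq:hess}
\E\big[\,|\det\nabla^2T(\sigma)|\;\big|\;T(\sigma)=\lambda,\ \nabla T(\sigma)=0\big]
\le e^{NJ_{\lambda,s_\sigma}(D)+o(N)}\qquad\text{for }D\succ S(s_\sigma).
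\end{equation}

This already shows that every $\alpha_i<1$. Otherwise, \eqref{eq:area},
\eqref{eq:hess} and the bound $\varphi_\sigma\le(N/2\pi)^{N/2}$ would give
$\E\,\mathcal C_\delta\le e^{CN}(2\delta)^{n_i/2}$ with $C$ independent of
$\delta<1$, contradicting \eqref{eq:exists}. We may therefore define
\begin{gather*}
s=1+\bar\gamma,\qquad \vs=(s_1,s_2,s_3)^\top=(s,s,1)^\top,\qquad S=S(s),\\
D_*=\diag(s_i/r_i),\qquad J=J_{\bar\lambda,s}.
\end{gather*}
The leading principal minors of $I-D_*^{-1/2}SD_*^{-1/2}$ are
\begin{equation}\label{eq:minors}
1,\qquad 1-r_1r_2,\qquad 1-r_1r_2-r_3(r_1+r_2+2r_1r_2)/s .
\end{equation}
Hence \eqref{eq:cond} says precisely that $D_*\succ S$. Assume this, and put
$p=\bar\lambda(D_*+S)^{-1}\one$.

\paragraph{The density.}
Here $o_\delta(1)$ denotes a term that tends to zero as $N\to\infty$ and then
$\delta\to0$, uniformly over the domain of integration. By \eqref{eq:cov}, the
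components of $\nabla T(\sigma)$ orthogonal to $\{u,x\}$, $\{v,y\}$ and
$\{w,z\}$ are centered and independent of each other. In mode $i$ there are
$n_i-2$ of them, with variance $(s_i+o_\delta(1))/N$. They are also independent
of the four remaining components of $(T(\sigma),\nabla T(\sigma))$.

To treat these four, let $u^\circ=(u-m_1x)/(1-m_1^2)$, so that
\[
\ip{u^\circ}x=0,\qquad\ip{u^\circ}u=1,\qquad\|u^\circ\|^2=1/(1-m_1^2),
\]
and define $v^\circ,w^\circ$ likewise. Since $0<\alpha_i<1$, a linear map with
bounded norm and bounded inverse takes the four components to
\[
X_0=T(u,v,w),\qquad X=\big(T(u^\circ,v,w),\,T(u,v^\circ,w),\,T(u,v,w^\circ)\big).
\]
At a critical point, $X_0=\lambda$ and $X=\lambda\one$. By \eqref{eq:cov},
\[
\E(X_0,X)=(am_1m_2m_3,\,0),\qquad
N\Cov(X_0,X)=\begin{pmatrix}s&\vs^\top\\ \vs&D_*+S\end{pmatrix}+o_\delta(1).
\]
Given $X=\lambda\one$, the variable $X_0$ therefore has mean
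$am_1m_2m_3+\vs^\top p+o_\delta(1)$, and its variance is of order $1/N$ and at
most $(s+o_\delta(1))/N$. Let $A$ be whichever of
$\pm a\alpha_1\alpha_2\alpha_3$ is closer to $\bar\lambda-\vs^\top p$. Then
\[
\varphi_\sigma(\lambda,0)\le\prod_i\Big(\frac N{2\pi s_i}\Big)^{n_i/2}
\exp\Big(-\frac N2\Big[\bar\lambda^2\,\one^\top(D_*+S)^{-1}\one
+\frac{(\bar\lambda-\vs^\top p-A)^2}{s}+o_\delta(1)\Big]\Big).
\]

\paragraph{The first moment.}
By \eqref{eq:area}, the relevant part of $\Sigma$ has area at most
$\prod_i(2\pi e\,r_i/n_i)^{n_i/2}e^{No_\delta(1)}$. Multiply this by the density
bound and by \eqref{eq:hess}, and compare the product with \eqref{eq:exists}.
We obtain
\begin{equation}\label{eq:key}
\boxed{\;J(D)\ \ge\ J(D_*)+\frac{(\bar\lambda-\vs^\top p-A)^2}{2s}
\qquad\text{for every diagonal }D\succ S.\;}
\end{equation}
Taking $D=D_*$ shows that the square vanishes. Moreover, $D_*$ minimizes $J$
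over an open set, so $0=2\,\partial_{d_i}J(D_*)=c_ir_i/s_i-p_i^2$. This means
that $D_*=\diag(c_i/p_i^2)$. Recalling that $(D_*+S)p=\bar\lambda\one$, we have
found
\begin{equation}\label{eq:system}
\bar\lambda=A+\vs^\top p,\qquad
\alpha_i^2=1-\frac{s_ip_i^2}{c_i},\qquad
\frac{c_i}{p_i}+(Sp)_i=\bar\lambda .
\end{equation}

\paragraph{Identification.}
The last equation says that $-p$ solves \eqref{eq:dyson} at $\xi=\bar\lambda$.
The Jacobian of that system at $-p$ is $D_*-S$. By the implicit function
theorem, $-p$ extends to an analytic solution near $\bar\lambda$, real on the
real axis. Its derivative at $\bar\lambda$ is $(D_*-S)^{-1}\one$, which is
positive by \eqref{eq:PF}. So this solution has positive imaginary parts just
above the real axis, and by uniqueness it equals $(g_i)$ there. Stieltjes
inversion gives $\bar\lambda\notin\supp(\nu)$, and $g_i(\bar\lambda)=-p_i$.

The second equation in \eqref{eq:system} now gives $\alpha_3=q_3(\bar\lambda)$,
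hence $\gamma(\bar\lambda)=\bar\gamma$, and then $\alpha_i=q_i(\bar\lambda)$ for
$i=1,2$. The first equation reads $f(\bar\lambda)=0$, provided that $A\ge0$. To
check this sign, note that \eqref{eq:system} gives
$c_i\alpha_i^2/p_i=\bar\lambda-(Sp)_i-s_ip_i$, that is,
\[
\frac{c_1\alpha_1^2}{p_1}=\frac{c_2\alpha_2^2}{p_2}=A,\qquad
\frac{c_3\alpha_3^2}{p_3}=A+\bar\gamma(p_1+p_2).
\]
If $A<0$, then all $p_i<0$ and so $\bar\lambda<0$, which is excluded.

\paragraph{The converse.}
Suppose that $\bar\lambda\notin\supp(\nu)$ and $\alpha_i=q_i(\bar\lambda)$. Then
\eqref{eq:dyson} extends to a neighborhood of $\bar\lambda$, so
$g_i(\bar\lambda)\ne0$ and $D_*=\diag(c_i/g_i(\bar\lambda)^2)$.
Differentiating \eqref{eq:dyson} gives $(D_*-S)t=\one$ with
\[
t_i=g_i'(\bar\lambda)=\int(\tau-\bar\lambda)^{-2}\,\nu_i(d\tau)>0 .
\]
By \eqref{eq:PF}, we have $D_*\succ S$, which is \eqref{eq:cond}. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

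We plant a second spike that creates a local maximum but is too weak to change
events of exponentially small probability. This is the planting argument of
\citet{ACO08}.

We use two known results. Let $G$ be a centered Gaussian field on a product of
three unit spheres of equal dimension $N/3+O(1)$. Let its covariance be
$\zeta(R_1,R_2,R_3)/N$, where the $R_i$ are the three inner products and $\zeta$
is a polynomial with nonnegative coefficients.
\begin{enumerate}
\item[(a)] If $\diag(\nabla\zeta(\one))\succ\nabla^2\zeta(\one)$, then
$\E\max G\to\sum_i\sqrt{\partial_i\zeta(\one)/3}$
\citep[Theorem~1.6 and Eq.~(1.12)]{HS23}. That theorem asks that all monomials
of degrees one to three be present. Adding them with small coefficients
preserves the strict inequality and changes $\E\max G$ arbitrarily little. A
constant term in $\zeta$ does not change $\E\max G$.
\item[(b)] If $\zeta$ is symmetric in its arguments and
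$\zeta(\tau,\tau,\tau)\le-\tau-\log(1-\tau)$ on $[0,1)$, then
$N^{-1}\E\log\int e^{NG}\to\zeta(\one)/2$, where the integral is over the
uniform probability measure. This is \citet[Corollary~2.1]{BS25}, combined with
the one-species criterion of \citet[Proposition~2.3]{T06} and \citet{C13}.
\end{enumerate}

\paragraph{The planted model.}
Let $x',y',z'$ be independent uniform unit vectors orthogonal to $x,y,z$
respectively. With $\beta^2=25/18$ and a small $\varepsilon>0$, put
\[
P=\beta\,x'\otimes y'\otimes z'+\beta\varepsilon\,
(x\otimes y'\otimes z'+x'\otimes y\otimes z'+x'\otimes y'\otimes z).
\]
Let $\PP$ be the law of $(Z,W)$ and $\QQ$ that of $(Z,W+\sqrt NP)$. Their
likelihood ratio is
\[
\Lambda=\E_P\exp\big(\sqrt N\ip WP-N\|P\|_F^2/2\big).
\]
The field $\ip WP/\sqrt N$, indexed by $(x',y',z')$, has
\[
\zeta=\beta^2\big(R_1R_2R_3+\varepsilon^2(R_1R_2+R_1R_3+R_2R_3)\big).
\]
The condition in (b) reads
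$\beta^2(\tau+3\varepsilon^2)\le\sum_{k\ge0}\tau^k/(k+2)$. The right side is
convex, and its tangents at $0$ and $2/3$ bound it below by $1/2+\tau/3$ and by
$1.58\tau-0.085$. These lines strictly exceed $25\tau/18$ on $[0,0.46]$ and
$[0.46,1]$ respectively. So (b) applies for small $\varepsilon$ and gives
$\E\log\Lambda=o(N)$.

The function $\log\Lambda$ is $O(\sqrt N)$-Lipschitz in $W$. By Gaussian
concentration, $\PP(\Lambda<e^{-\eta N})$ is exponentially small for each
$\eta>0$. For any event $\mathcal E$,
\[
\PP(\mathcal E)\le\PP(\Lambda<e^{-\eta N})+e^{\eta N}\QQ(\mathcal E).
\]
Hence events that are exponentially unlikely under $\QQ$ are exponentially
unlikely under $\PP$.

\paragraph{A local maximum under $\QQ$.}
Fix $x',y',z'$. Consider the slice of $\Sigma$ on which the inner products with
$(x',y',z')$ equal $\ell$ and those with $(x,y,z)$ equal $m$, and put
$\rho_i=1-\ell_i^2-m_i^2$. By \eqref{eq:cov}, the noise on this slice has
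$\zeta=Q_1Q_2(Q_3+b^2m_3^2)$, where $Q_i=1-\rho_i+\rho_iR_i$.

We work near the base point $\ell=\sqrt{3/5}\,\one$, $m=0$, with $\beta_T$
small. The condition in (a) holds there, because
$\frac25I\succ\frac4{25}S(1)$. So the expected maximum of $T$ over the slice
converges to
\begin{align*}
\Psi(\ell,m)={}&am_1m_2m_3+\beta\ell_1\ell_2\ell_3
+\beta\varepsilon(m_1\ell_2\ell_3+\ell_1m_2\ell_3+\ell_1\ell_2m_3)\\
&+\sqrt{1+b^2m_3^2}\,\big(\sqrt{\rho_1/3}+\sqrt{\rho_2/3}\big)+\sqrt{\rho_3/3}.
\end{align*}
Near the base point, the slice maximum is $O(\|T\|)$-Lipschitz in $(\ell,m)$.
Apply Gaussian concentration to $\|T\|$ and to a finite grid of slices. This
shows that the slice maximum is uniformly within any fixed error of $\Psi$,
except with exponentially small probability.

When $\varepsilon=\beta_T=0$, the base point is a critical point of $\Psi$ with
value $\sqrt{27/10}$. The Hessian there is block diagonal, with blocks
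$\sqrt{5/6}\,(S(1)-\frac52I)$ and $-\sqrt{5/6}\,I$, so it is negative definite.
For small $\varepsilon$ and $\beta_T$, the implicit function theorem gives a
nearby strict local maximum $(\ell^*,m^*)$, whose value $\lambda^*$ is close to
$\sqrt{27/10}$. When $\beta_T=0$, stationarity in $m_1$ reads
$m_1^*=\beta\varepsilon\ell_2^*\ell_3^*\sqrt{3\rho_1^*}>0$, and likewise for
$m_2^*$ and $m_3^*$. Fix a small $\varepsilon>0$, and then take $\beta_T$ small
enough that $m^*$ stays positive.

The maximum of $T$ over the slices in a small ball around $(\ell^*,m^*)$ is
then attained in the interior, except with exponentially small probability. So
for each $\delta>0$, outside an event of exponentially small
$\QQ$-probability, $T$ has a local maximum with $(\lambda,m)$ within $\delta$
of $(\lambda^*,m^*)$.

\paragraph{Return to $\PP$.}
The last statement does not mention $x',y',z'$, so it also holds under $\PP$.
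For each $N$, choose a local maximum whose $(\lambda,m)$ is closest to
$(\lambda^*,m^*)$. By the Borel--Cantelli lemma, Assumption~\ref{ass:conv} holds
with $\bar\lambda=\lambda^*$ and $\alpha_i=m_i^*>0$. The support of $\nu$ lies in
$\{\tau:\tau^2\le(8+4\bar\gamma)/3\}$. Since $27/10>8/3$,
Assumption~\ref{ass:out} holds when $\varepsilon$ and $\beta_T$ are small. But
all $r_i$ are close to $1$, so \eqref{eq:cond} fails. The converse part of
Theorem~\ref{thm:main} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:large}}

The Sudakov--Fernique inequality gives the standard bounds
$\E\|W\|\le\sum_i\sqrt{n_i}\le\sqrt{3N}$ and
$\E\|Z\|\le\sqrt{2(n_1+n_2)}$. Put $\kappa=\sqrt3+\sqrt2\beta_T$. By
\eqref{eq:crit} and Gaussian concentration, almost surely
\[
\lambda(1-m_1^2)=T(u-m_1x,v,w)\le(\kappa+o(1))\sqrt{1-m_1^2}.
\]
The same holds in the second mode. In the third mode $Z$ does not contribute.
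Thus $r_1,r_2\le\kappa^2/\bar\lambda^2<1$ and $r_3\le3/\bar\lambda^2<1$.

Let $B$ be the symmetric matrix with zero diagonal and off-diagonal entries
$\sqrt{r_1r_2}$, $\sqrt{r_1r_3/s}$ and $\sqrt{r_2r_3/s}$, where
$s=1+\bar\gamma$. Since $\bar\lambda\ge3+\sqrt2\beta_T>\kappa+\sqrt6/2$,
\[
\|B\|\le\sqrt{r_1r_2}+\sqrt{r_3(r_1+r_2)}
\le\frac{\kappa^2+\sqrt6\,\kappa}{\bar\lambda^2}<1 .
\]
So $\det(I-B)$, the last expression in \eqref{eq:minors}, is positive. This is
\eqref{eq:cond}. Finally, for the best rank-one approximation,
$\lambda\ge T(x,y,z)$, which converges to $\beta_T\beta_M$. \qed

\end{document}
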